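# Exclusion can destabilise a network of priority queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prioritising exclusion process of de Gier and Finn, high priority customers overtake low priority customers at rate $p$. A single queue is stable exactly when its load is below one, whatever the value of $p$. We show that this criterion fails in networks for every $0<p<\infty$. We consider open networks in which all service times are exponential with mean one, all stations use the same $p$, and no customer ever changes priority. Known results imply that such a network, with all loads below one, is stable at $p=0$ and at $p=\infty$. For any compact interval in $(0,\infty)$ we construct one, with loads below but close to one, that is transient for every $p$ in the interval. The cause is that exclusion makes the benefit of priority depend on the traffic mix, which allows a line of queues to act as an amplifier.

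## 1 Introduction

In this work we study networks whose stations run the prioritising exclusion process (PEP). De Gier and Finn [1] introduced the PEP as a stochastic counterpart of Kleinrock's accumulating priority queue [2]. Its overtaking rate $p$ interpolates between first come first served ($p=0$) and strict priority ($p=\infty$). Their analysis starts from the fact that the boundary between the bounded and unbounded phases does not depend on $p$. We ask how far this fact extends.

It extends to networks in which all customers leaving a station are routed alike, because the queue lengths then form a Jackson network [3]. With equal service rates and fixed priorities, it also extends to arbitrary routes at both ends of the interpolation. For $p=0$ this is Kelly's theorem [4], and for $p=\infty$ it follows from work of Bramson [5] and Dai [6]. We show that these are the only two values of $p$ for which it extends to arbitrary routes. Overtaking at any finite rate, however slow or fast, can make an underloaded network grow without bound.

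Unstable networks with loads below one have a long history. The examples of Lu and Kumar [7] and Rybko and Stolyar [8] use priorities and service rates that change along a route. Those of Bramson [9] and Seidman [10] are first come first served, with different service rates at a single station. Closest to our setting are the examples of Dai [11] and Dai and Weiss [12]. There the service rate depends only on the station, but a customer's priority changes from visit to visit. Instability has also been studied for packet flow schedulers [13], MaxWeight [14] and last in first out service [15]. In our networks neither service rates nor priorities vary, and the discipline lies between two that are always stable.

The proof uses the exact service frame solution of [1] to find the composition of a long queue. That solution makes the ratio of the two classes' delays depend on the traffic mix. We show that, as a result, a perturbation can grow as it passes through stations whose mixes trace a closed loop. We then build an oscillator around this amplifier.

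Several techniques are borrowed. Reducing a long queue to its length is state space collapse [16], and our coupling is the basic coupling of exclusion processes [17]. Proving instability through cycles of growing size goes back to [7–9], and divergent reflected dynamics appear in [18]. Queueing networks are used as computing devices in [19].

### 1.1 The model

A network has finitely many stations and customer types. Each type $k$ belongs to one station $i$, written $k\in i$, and is either *high* or *low*. Type $k$ customers arrive from outside as a Poisson process of rate $\nu_k$. After service, a type $k$ customer becomes type $l$ with probability $P_{kl}$, and otherwise leaves. The matrix $P$ has spectral radius below one, and $P_{kl}=0$ unless $k$ and $l$ have the same priority.

Every station is a PEP with service rate $\mu=1$. Arrivals join the back of the queue, and the front customer is served at rate $1$. A high customer directly behind a low customer exchanges places with it at rate $p$. For $p=\infty$ these exchanges are immediate. Customers of equal priority never pass one another.

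We write $Q_k(t)$ for the number of type $k$ customers, $n_i=\sum_{k\in i}Q_k$ for the queue lengths, and $|n|=\sum_i n_i$. The throughputs $\lambda_k$ and loads $\rho_i$ are given by

$$\lambda=\nu+P^{\mathsf T}\lambda,\qquad \rho_i=\sum_{k\in i}\lambda_k .$$

They do not depend on $p$.

### 1.2 Phases of a network

We call a network *bounded* if its empty state is positive recurrent. We call it *unbounded* if $|n(t)|\to\infty$ almost surely from every initial state.

**Theorem 1.** *Let $0<p_1\le p_2<\infty$. There is a network with all $\rho_i<1$, in which no customer visits a station twice, that is unbounded for every $p\in[p_1,p_2]$. For these $p$, and from every initial state, $\liminf_{t\to\infty}|n(t)|/t>0$ with positive probability.*

The network depends on $p_1$ and $p_2$. It is large, and its loads are close to one. We prove Theorem 1 in Section 2. In Section 3 we deduce its complement from known results.

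**Proposition 2.** *Every network with all $\rho_i<1$ is bounded for $p=0$ and for $p=\infty$.*

So the network of Theorem 1 is bounded at $p=0$, unbounded on $[p_1,p_2]$, and bounded again at $p=\infty$.

### 1.3 Densities and currents

Fix $0<p<\infty$. Seen from the server, a region in which high customers have density $\alpha$ carries the high and low currents [1]

$$q(\alpha)=\alpha+p\alpha(1-\alpha),\qquad 1-q(\alpha)=(1-\alpha)(1-p\alpha). \tag{1}$$

Since $q'(\alpha)=(1-p\alpha)+p(1-\alpha)$, the function $q$ maps $[0,\min(1,1/p))$ onto $[0,1)$ and has a smooth increasing inverse.

Consider a station whose throughputs sum to $1$, with high throughput $q<1$. Define $\alpha$ by (1), and put

$$\theta_k=\frac{\lambda_k}{1+p-p\alpha}\quad(k\text{ high}),\qquad \theta_k=\frac{\lambda_k}{1-p\alpha}\quad(k\text{ low}). \tag{2}$$

The high shares $\theta_k$ sum to $\alpha$, and the low shares sum to $1-\alpha$. We will show that a long queue with nearly steady input has $Q_k\approx\theta_kn_i$.

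### 1.4 Circuits

Near load one, the queue lengths will follow a deterministic system that we call a *circuit*. It has a finite set of nodes, *couplings* $G_{ij}\ge0$ and *slacks* $\eta_i\ge0$. Node $i$ has content $z_i\ge0$, input $u_i=\sum_jG_{ij}z_j$ and workload $y_i=z_i+u_i$. From an initial time $t_{\rm in}$, these obey

$$y_i(t)=\max\Big\{y_i(t_{\rm in})-\eta_i(t-t_{\rm in}),\ \sup_{t_{\rm in}\le s\le t}\big[u_i(s)-\eta_i(t-s)\big]\Big\}. \tag{3}$$

The input $u_i$ represents work destined for $i$ but held at other nodes. Equation (3) says that $\dot z_i=-\eta_i-\dot u_i$, with reflection at zero. So a node fills when its input falls faster than its slack.

If the couplings form an acyclic graph, (3) can be solved node by node. The solution is then Lipschitz, in the supremum norm, in the initial state and in any additive perturbation of the inputs. The Lipschitz constant depends only on $G$.

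## 2 The unbounded phase

We work at a fixed $p\in(0,\infty)$ until the end of Section 2.6. Sections 2.1 and 2.2 treat one station. Sections 2.3 and 2.4 construct a circuit with growing solutions. Section 2.5 realises the circuit as a network, and Section 2.6 shows that the network follows it.

### 2.1 The service frame

Consider the PEP on sites $x=1,2,\ldots$, numbered from the server, with no arrival end. It is driven by a service clock of rate $1$ and a clock of rate $p$ on each bond. Put $\tau_x=1$ if site $x$ is high, and $\tau_x=0$ otherwise.

Fix $0<a<\min(1,1/p)$. Let $\pi_j$ be the law under which the first $j$ sites are high and the rest are independently high with probability $a$. The stationary solution found in [1] can be written

$$\pi=\sum_{j\ge0}(1-pa)(pa)^j\,\pi_j . \tag{4}$$

We check that it is stationary for every such $a$. Under $\pi_0$, overtaking changes the probability of a configuration on sites $1,\ldots,m$ at the relative rate

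$$p\sum_{x<m}(\tau_x-\tau_{x+1})+p(\tau_m-a)=p(\tau_1-a).$$

So overtaking contributes $pa(\pi_1-\pi_0)$ to the master equation. The same calculation behind a jam of length $j$ gives $pa(\pi_{j+1}-\pi_j)$. A service takes $\pi_j$ to $\pi_{\max(j-1,0)}$. The index $j$ therefore moves as an $M/M/1$ queue of load $pa$, which gives (4). Checking finite configurations suffices, because local functions form a core for the exclusion generator [17] and service is a bounded perturbation.

Start the process from $\pi$. Let $h_a(x,t)$ be the number of high customers served by time $t$, plus the number on sites $1,\ldots,x$ at time $t$.

**Lemma 3.** *Almost surely, $\sup_{0\le x,t\le u}|h_a(x,t)-ax-q(a)t|=o(u)$ as $u\to\infty$.*

*Proof.* As $h_a$ is nondecreasing in $t$, it suffices to consider integer times. Stationarity, Hoeffding's inequality and the Borel–Cantelli lemma give

$$h_a(x,t)-h_a(0,t)-ax=o(u)$$

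uniformly in integers $x,t\le u$. By the ergodic theorem, $h_a(0,t)/t$ has a limit $q_\infty$, possibly random. Then $h_a(x,t)/t\to q_\infty$ for each fixed $x$.

For $x\ge1$, the height $h_a(x,\cdot)$ increases by one at rate $c_x=\tau_{x+1}+p\tau_{x+1}(1-\tau_x)$. By the martingale law of large numbers, $q_\infty$ is the long run time average of each $c_x$. Hence

$$\mathbb E|q_\infty-q(a)|\le\mathbb E_\pi\Big|\frac1m\sum_{x=1}^mc_x-q(a)\Big| .$$

The right side tends to zero as $m\to\infty$. ∎

### 2.2 The composition of a long queue

Now take a finite queue with nominal rates $\lambda_k>0$ summing to $1$, and with $q<1$. Let $A_k(t)$ count its type $k$ arrivals, and let $S(t)$ count the rings of its service clock. Drive the processes $h_a$ by the clocks of this same station.

The next statement is pathwise. The arrivals may therefore depend on the clocks, as they do in a network with feedback.

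**Lemma 4.** *Fix $C$, let $\omega>0$ be sufficiently small, and let $V>0$. Suppose that for all $s,t$ in an interval $I$:*

- *$n(t)\le CV$;*
- *$|A_k(t)-A_k(s)-\lambda_k(t-s)|\le C\omega(V+|t-s|)$ for each $k$, and likewise for $S$ with rate $1$;*
- *if $q>0$, then $|h_a(x,t)-ax-q(a)t|\le C\omega V$ for $x\le CV$ and $a=\alpha\pm\sqrt\omega$.*

*Then*

$$|n(t)-n(s)|\le C'\omega(V+|t-s|),\qquad |Q_k(t)-\theta_kn(t)|\le C'\sqrt\omega\,V. \tag{5}$$

*The first bound holds on $I$, and the second whenever $[t-C'V/\sqrt\omega,\,t]\subset I$. The constant $C'$ and the threshold for $\omega$ depend only on $C$, the $\lambda_k$ and $p$, and are locally uniform in $p$.*

*Proof.* The length $n$ is the reflection at zero of $\sum_kA_k-S$. This gives the first bound.

Suppose that $q>0$. For $0\le x\le n(t)$, define the height $H(x,t)$ of the finite queue in the same way as $h_a$. Set

$$\phi(x,t)=H(x,t)-h_a(x,t),\qquad b(t)=\phi(n(t),t).$$

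A service replaces $\phi(x)$ by $\phi(x+1)$. A ring of the bond $(x,x+1)$, with $1\le x<n$, replaces $H(x)$ by $\min\{H(x-1)+1,H(x+1)\}$, and acts on $h_a$ by the same rule. The new $\phi(x)$ therefore lies between $\phi(x-1)$ and $\phi(x+1)$. Every other event changes or creates only the boundary value $b$. It follows that, for $s<t$, the value $\phi(0,t)$ lies between the minimum and the maximum of

$$\{\phi(x,s):0\le x\le n(s)\}\cup\{b(r):s\le r\le t\}. \tag{6}$$

Take $a=\alpha-\sqrt\omega$, so that $\Delta=q-q(a)$ is positive and of order $\sqrt\omega$. Put $s=t-CV/\Delta$. The increments of $H(n(r),r)$ count high arrivals. The hypotheses and the first bound in (5) therefore give

$$b(r)=b(t)-\Delta\,(t-r)+O(\sqrt\omega\,V),\qquad s\le r\le t.$$

Also $\phi(x,s)\le b(s)+CV$, because neighbouring values of $\phi$ differ by at most one. So every member of (6) is at most $b(t)+O(\sqrt\omega\,V)$, and hence so is $\phi(0,t)$. Rearranging, the number of high customers present is at least $\alpha n(t)-O(\sqrt\omega\,V)$. The choice $a=\alpha+\sqrt\omega$ gives the reverse bound in the same way. When $q=0$ there are no high types and this step is not needed.

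Finally, the high customers present are the most recent high arrivals. There are at most $CV$ of them, so they are the high arrivals of a time interval of length $O(V)$. Up to an error of $O(\omega V)$ customers, a fraction $\lambda_k/q$ of them have type $k$. The same argument applies to low customers, and (5) follows. ∎

### 2.3 An amplifier

Let $w=(w_1,w_2,w_3)$ have positive entries summing to one. Regard it as the throughput vector of two high types and one low type, and let $\theta(w)$ be given by (2). For a sequence $w^{(1)},\ldots,w^{(N)}$ of such vectors, define

$$\Gamma_{ij}=\begin{cases}\tfrac14\,w^{(i)}\cdot\theta(w^{(j)})&i>j,\\0&i\le j,\end{cases}\qquad\gamma=-\big[(I+\Gamma)^{-1}\big]_{N1}. \tag{7}$$

In Section 2.5, $\Gamma$ will be the coupling matrix of $N$ stations sharing three streams of customers. The number $\gamma$ is the gain from the first station to the last.

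**Lemma 5.** *There are a finite set $\mathcal W$ and constants $c>0$, $\sigma>1$ such that, for infinitely many $N$, some sequence of length $N$ in $\mathcal W$ has $|\gamma|\ge c\sigma^N$.*

*Proof.* Put $B(w)=I-\frac14\theta(w)w^{\mathsf T}$ and $\zeta=(I+\Gamma)^{-1}e_1$. The partial sums $X_i=\sum_{j\le i}\zeta_j\theta(w^{(j)})$ satisfy $\zeta_i=-\frac14w^{(i)}\cdot X_{i-1}$ for $i\ge2$. Hence $X_i=B(w^{(i)})X_{i-1}$, and

$$\gamma=\tfrac14\,w^{(N)}\cdot B(w^{(N-1)})\cdots B(w^{(2)})\,\theta(w^{(1)}).$$

The vectors $w$ span $\mathbb R^3$, and so do the vectors $\theta(w)$. It is therefore enough to find one finite product of matrices $B(w)$ with spectral radius above one. We can then repeat that product, and choose the two end vectors from finite spanning sets.

Since $0<w\cdot\theta(w)\le1$, the powers of $B(w)$ converge to

$$\Pi(w)=I-\frac{\theta(w)w^{\mathsf T}}{w\cdot\theta(w)},$$

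the projection onto the plane $w^\perp$ along $\theta(w)$. By continuity of the spectral radius, it suffices to find a product of these projections with spectral radius above one.

Give $w^\perp$ the area form $(X,Y)\mapsto\det(X,Y,v)/(w\cdot v)$, which does not depend on the transversal vector $v$. Taking $v=\theta(w')$ shows that $\Pi(w'):w^\perp\to w'^\perp$ multiplies areas by

$$\frac{w\cdot\theta(w')}{w'\cdot\theta(w')}.$$

Now compose the projections at successive points of a closed curve. The product maps the initial plane to itself. As the spacing tends to zero, the logarithm of its determinant on that plane tends to

$$\mathcal H=-\oint\frac{\theta\cdot\mathrm dw}{\theta\cdot w}.$$

By (2), $\theta$ is proportional to $(rw_1,rw_2,w_3)$, where

$$r=\frac{1-p\alpha}{1+p-p\alpha}. \tag{8}$$

Because $0<p<\infty$, this is a strictly decreasing function of $q=w_1+w_2$. With $U=w_1^2+w_2^2$ we have

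$$\frac{\theta\cdot\mathrm dw}{\theta\cdot w}=\frac12\,\mathrm d\log(rU+w_3^2)-\frac{U\,\mathrm dr}{2(rU+w_3^2)},$$

and so

$$\mathcal H=\frac12\oint\frac{U\,\mathrm dr}{rU+w_3^2}. \tag{9}$$

Write $w=(qs,q(1-s),1-q)$, and take the boundary of the rectangle $\frac13\le q\le\frac23$, $\frac14\le s\le\frac12$. The sides with $q$ constant contribute nothing. At each $q$, the coefficient of $\mathrm dr$ is strictly larger at $s=\frac14$ than at $s=\frac12$. Hence $\mathcal H\ne0$, and we orient the curve so that $\mathcal H>0$. For fine enough spacing the determinant exceeds one, so some eigenvalue has modulus above one. ∎

### 2.4 A growing circuit

The gain $\gamma$ describes the response only while no node idles. We will ensure this by first sending in training pulses. Two copies of the amplifier receive the same training, and subtracting their outputs removes the response to it. We also use *gates*, which block incoming signals while they are nonempty. These stop small errors from circulating through the amplifier.

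**Pulse shaping.** A *pulse* $(b,c,d)$ rises linearly from $0$ at time $b$ to $1$ at time $c$, falls linearly to $0$ at time $d$, and vanishes elsewhere.

Suppose a signal is nondecreasing until $b$, falls linearly from $1$ to $0$ on $[b,c]$, and then stays zero. Feed it to an empty node with

$$\text{coupling}\quad 1+\frac{c-b}{d-c},\qquad\text{slack}\quad\frac1{d-c}.$$

By (3), the content of that node is the pulse $(b,c,d)$. A *chain* of three such nodes therefore turns a fall on $[1,2]$ into any prescribed pulse $(b_1,b_2,b_3)$ with $b_1\ge3$. The intermediate pulses are $(1,2,b_1)$ and $(2,b_1,b_2)$.

**The nodes.** Take $N$, $\Gamma$ and $\gamma$ from Lemma 5. The circuit consists of two identical halves, and a prime marks the second half. Each half contains the following nodes. The layer numbers are used in Section 2.5.

| Node | Input | Slack | Layer |
|---|---|---|---|
| kick $\mathsf K$ | $g(z_N^++z_{N+1}^-)$, taken from the other half | $1000$ | 0 |
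| gate $\mathsf R$ | $z_{\mathsf K}$ | $1$ | 1 |
| timer $\mathsf T$ | $z_{\mathsf K}+z_{\mathsf R}=y_{\mathsf R}$ | $0$ | 2 |
| fuse $\mathsf F$ | $z_{\mathsf T}$ | $1$ | 3 |
| master $\mathsf M$ | $z_{\mathsf F}$ | $1$ | 4 |
| $N+2$ chains | each fed by $z_{\mathsf M}$ | as above | 5, 6, 7 |
| $j^\pm$, for $1\le j\le N$ | $\mathbf 1_{j=1}x^\pm+\sum_i\Gamma_{ji}z_i^\pm$ | $0$ | 8 |
| $(N+1)^\pm$ | $z_N^\pm$ | $0$ | 9 |

Here $g=2000/|\gamma|$. The first $N+1$ chains are set to produce consecutive symmetric *training pulses* of equal width, filling $[3,4]$. The last chain is set to produce the *signal pulse* $(8,9,10)$.

Both $x^+$ and $x^-$ contain the sum of the final nodes of the training chains. The final node of the signal chain is added to $x^+$ if $\gamma>0$, and to $x^-$ if $\gamma<0$. We call the two sets of nodes $1^\pm,\ldots,(N+1)^\pm$ the *twins*.

**Two properties of the twins.** In a twin, $u_j$ is a linear function of $x,y_1,\ldots,y_{j-1}$. Choose $c_j>0$ successively so that $|u_j|\le c_j$ whenever $|x|\le1$ and $|y_i|\le c_i$ for all $i<j$. Put $\|y\|=\max_j|y_j|/c_j$. The slacks vanish, so induction on $j$ in (3) gives, for any two solutions,

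$$\|y(t)-\tilde y(t)\|\le\max\Big\{\|y(t_{\rm in})-\tilde y(t_{\rm in})\|,\ \sup_{s\le t}|x(s)-\tilde x(s)|\Big\}. \tag{10}$$

Next suppose that $x$ makes $N+1$ successive pulses and remains in $[0,1]$ afterwards. Then $y_j$ is constant from the end of pulse $j$ onwards. Indeed, by induction $u_j$ is a fixed affine function of $x$ after pulse $j-1$, and during pulse $j$ it attains its maximum over $x\in[0,1]$. After all the pulses, the relation $y=(I+\Gamma)z+xe_1$ on the first $N$ nodes gives

$$z_N=\text{const}+\gamma x,\qquad z_{N+1}=\text{const}-\gamma x. \tag{11}$$

**One half cycle.** Fix a small $\delta>0$. A state is *ready in the unprimed half*, with *size* $\ell=z_{\mathsf M}+z_{\mathsf F}/2>0$, if after division by $\ell$ it satisfies the following conditions.

1. $\frac14<z_{\mathsf M}<\frac34$, $\ z_{\mathsf T}<1$, $\ z_{\mathsf T'}<4$, $\ 140<y_{\mathsf R}<300$ and $\ 15<y_{\mathsf R'}<100$.
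2. The contents of $\mathsf F'$, $\mathsf M'$, $\mathsf K$, $\mathsf K'$ and all chain nodes are below $\delta^2$.
3. In each half, $\|y^\pm\|<1$ and $\|y^+-y^-\|<\delta$.

Readiness in the primed half is defined symmetrically. An example of a ready state is $z_{\mathsf M}=\frac12$, $z_{\mathsf F}=1$, $z_{\mathsf R}=200$, $z_{\mathsf R'}=50$, with all other nodes empty.

The *cut circuit* is obtained by replacing the input of $\mathsf T$ with $y_{\mathsf R}(t_{\rm in})-(t-t_{\rm in})$. This is the true input for as long as the gate $\mathsf R$ is nonempty. The cut circuit is acyclic, in an order that starts at $\mathsf T$ and ends at $\mathsf R$.

**Lemma 6.** *For sufficiently small $\delta$ there are $\delta'>0$ and $C_0$ with the following property. Start the cut circuit from any state that is ready in the unprimed half with size $1$. After some time between $1$ and $14$, every nonnegative state within $\delta'$ of the solution is ready in the primed half, with size between $3$ and $8$. Throughout this run, $z_{\mathsf R}\ge100$ and all contents are at most $C_0-1$. During its last half unit of time, $z_{\mathsf R'}\ge100$.*

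*Proof.* Implied constants may depend on the circuit, but not on $\delta$ or the initial state. Choose the time origin so that $t_{\rm in}=z_{\mathsf M}(t_{\rm in})$.

*The pulses.* The timer $\mathsf T$ fills at rate $1$. So $\mathsf F$ drains at rate $2$, and it is empty from time $1$. The master $\mathsf M$ rises to $1$ at time $1$, falls to $0$ at time $2$, and stays empty.

Until time $1$ the chain contents are $O(\delta^2)$, by the Lipschitz property. A node with positive slack, content $O(\delta^2)$ and nondecreasing input empties in time $O(\delta^2)$. Applying this along each chain, all chains are empty by time $t_{\rm in}+O(\delta^2)$. They then produce exactly their prescribed pulses.

*The kick.* Before time $8$ we have $|x^+-x^-|=O(\delta^2)$. So (10) gives $\|y^+-y^-\|\le\delta$ and $\|y^\pm\|\le1$. These workloads are constant from time $4$ onwards. The input of $\mathsf K'$ equals

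$$g(z_N^+-z_N^-)+g\,y_{N+1}^- .$$

Before time $8$ the first term is $O(\delta)$, and the second is nondecreasing. Hence $z_{\mathsf K'}=O(\delta)$ by (3). The input is constant on $[4,8]$, so $\mathsf K'$ is empty by time $5$.

By (11), the input after time $4$ is a constant plus $2000$ times the signal pulse. After time $5$, therefore, $z_{\mathsf K'}$ is exactly $1000$ times the pulse $(9,10,11)$.

*The primed half.* The workload $y_{\mathsf R'}$ falls at unit rate, staying above $5$, until it meets $z_{\mathsf K'}$ at a time $t_*\in(9,10)$. It then follows $z_{\mathsf K'}$ up to $1000$ at time $10$, and afterwards falls at unit rate again.

Before $t_*$ the timer $\mathsf T'$ fills at unit rate. The small initial contents of $\mathsf F'$, $\mathsf M'$ and the primed chains therefore disappear in time $O(\delta^2)$, as above. At time $t_*$ the timer holds

$$f=z_{\mathsf T'}(t_{\rm in})+t_*-t_{\rm in}.$$

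It now drains at rate $1000$. It empties before time $10$, because its workload at $t_*$ is below $104$. From time $10$ it fills at unit rate.

The fuse $\mathsf F'$ receives the amount $f$ while losing content at unit rate. Define $\ell'$ by

$$2\ell'=z_{\mathsf F'}(10)=f-(10-t_*).$$

The initial bounds give $3.5<\ell'<7$. The master $\mathsf M'$ stays empty until time $10$, since its input falls no faster than its slack. After that, $\mathsf F'$ drains at rate $2$ and $\mathsf M'$ fills at rate $1$. We stop at $t_{\rm fin}=10+\ell'/2$, when $z_{\mathsf F'}=\ell'$ and $z_{\mathsf M'}=\ell'/2$. The new size is thus $\ell'$.

Once their initial contents have gone, the primed chains remain empty up to $t_{\rm fin}$. The primed twins therefore receive inputs that are $O(\delta^2)$ and vanish after time $1$. As before, they satisfy $\|y^\pm\|\le1$ and $\|y^+-y^-\|\le\delta$, while $z_{\mathsf K}$ is $O(\delta)$ and vanishes after time $5$. So $y_{\mathsf R}$ falls at unit rate throughout, and $z_{\mathsf R}\ge100$. Also $z_{\mathsf R'}\ge996$ on $[11,t_{\rm fin}]$, and $t_{\rm fin}>11.75$.

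*The final state.* After division by $\ell'$, the state at $t_{\rm fin}$ has

$$z_{\mathsf M'}=z_{\mathsf T'}=\tfrac12,\qquad z_{\mathsf T}<3.6,\qquad142<y_{\mathsf R'}<286,\qquad18<y_{\mathsf R}<86 .$$

The nodes $\mathsf F,\mathsf M,\mathsf K,\mathsf K'$ and all chains are empty. The twins satisfy $\|y^\pm\|\le\frac13$ and $\|y^+-y^-\|\le\delta/3$. All conditions for readiness in the primed half hold with a uniform margin, which gives $\delta'$. Ready states of size $1$ form a bounded set, so (3) gives $C_0$. ∎

### 2.5 The network

Put $\beta=N^{-3}$, and multiply the content and slack of every node in layer $d$ by $\beta^d$. This change of units multiplies a coupling from layer $d$ to layer $d'$ by $\beta^{d'-d}$. From now on $z$, $G$ and $\eta$ refer to the new units, and readiness is carried over accordingly. Lemma 6 holds with $\delta'$ replaced by $\beta^9\delta'$ and $100$ by $100\beta$.

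The couplings $\Gamma_{ij}$ are unchanged. There are $O(N)$ other couplings. Those into the two kick nodes are $O(N^{27}\sigma^{-N})$ by Lemma 5. The rest were $O(N)$ and lead to higher layers, so they are now $O(N^{-2})$. We can therefore fix $N$ so large that all these other couplings have sum below $\frac14\min_{w\in\mathcal W}w_3$. This is the step that needs the exponential gain.

Place one station at each node, and supply the following traffic.

- **Shared streams.** Each twin has three Poisson streams of rate $1$. Streams $1$ and $2$ are high, and stream $3$ is low. A customer of stream $a$ passes along $j=1,\ldots,N$, visiting station $j$ independently with probability $w_a^{(j)}/2$. Station $j$ also has a local high stream of rate $(w_1^{(j)}+w_2^{(j)})/2$.
- **Links.** For each other coupling $G_{ij}>0$, except those into timers, a low stream of rate $(1-p\alpha_j)G_{ij}$ visits $j$ and then $i$. Here $\alpha_j$ is given by (1) with $q=w_1^{(j)}+w_2^{(j)}$ in layer 8, and is zero elsewhere.
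- **Gates.** Every customer served at a gate goes on to the timer of the same half with probability $\beta$.
- **Filling.** Each station has a further low stream from outside, which brings its load to $1$.

Customers leave when no further visit is specified. The types record the stream and the current station, with a single type for customers sent from a gate to its timer. The filling rates are positive by our choice of $N$, and no customer visits a station twice.

Let $\lambda_k$ and $\theta_k$ be the throughputs and shares (2) of this critically loaded network. Put $L=P+P^2+\cdots$, so that $L_{lk}$ is the expected number of later type $k$ visits by a type $l$ customer. Then

$$G_{ij}=\sum_{l\in j}\theta_l\sum_{k\in i}L_{lk}. \tag{12}$$

Let us check the three kinds of contribution. Shared stream $a$ has share $\theta_a(w^{(j)})/2$ at $j$, and later visits $i>j$ with probability $w_a^{(i)}/2$. Summing over $a$ gives $\Gamma_{ij}$. A link has share $G_{ij}$ at its first station, by (2). The gate rule gives $G_{\mathsf{TR}}=\beta$ and $G_{\mathsf{TK}}=\beta G_{\mathsf{RK}}=\beta^2$, as the change of units requires.

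Finally, for a small $\varepsilon>0$, adjust the filling rates so that

$$\rho_i=1-\varepsilon\eta_i-\varepsilon^2<1 .$$

The new throughputs are $\lambda_k^\varepsilon=\lambda_k+O(\varepsilon)$. This is our network.

Its Markov chain is irreducible. Every state leads to the empty state. Conversely, each type can either enter from outside or be reached in one service from a type that can. To reach a given state from the empty state, list its customers in an order compatible with every queue. First admit, in this order, a predecessor for each customer that cannot enter directly. Then go through the list, either admitting the customer or serving its predecessor, which is by then at the front of its queue. This sequence of events, with no overtaking, has positive probability.

### 2.6 Growth of the queues

The circuit and $\delta$ are now fixed. We choose $\varepsilon$ small, and then a scale $V_*$ large. Implied constants depend on neither choice. Let $J$ be the number of stations, and set $\omega_1=\varepsilon$ and $\omega_{j+1}=\sqrt{\omega_j}$.

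**Preparation.** Fix a ready state $z^*$ of size $1$, and start with $n_i(0)=\lfloor V_*z_i^*\rfloor$. Until time $t_0=V_*/\varepsilon$, run the stations separately: each type arrives as an independent Poisson process of rate $\lambda_k$, and served customers are discarded. From $t_0$ onwards, run the network.

Consider the following processes:

- all Poisson arrival streams and service clocks;
- the routing counts, as functions of the number of customers routed;
- at each station with high traffic, the heights $h_a$ with $a=\alpha\pm\omega_j$, for $2\le j\le J+1$.

Let $\mathcal E$ be the event that, for every $u\ge V_*/\varepsilon$, each of these is within $\varepsilon^2u$ of its linear approximation at all arguments up to $u$. By the strong law and Lemma 3, $\mathbb P(\mathcal E)\to1$ as $V_*\to\infty$ with $\varepsilon$ fixed. We argue deterministically on $\mathcal E$.

We construct times $t_m$ and scales $V_m$, with $V_{m+1}\ge3V_m$, such that:

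**(a)** $n(t_m)/V_m$ is ready with size $1$, and $t_m\le10V_m/\varepsilon$;

**(b)** on $[t_m-V_m/(20\varepsilon),\,t_m]$, the gate of the ready half is nonempty and all $n_i\le C_0V_m$.

During the preparation each station has load exactly $1$, so its length changes by only $O(\varepsilon V_*)$. Readiness is an open condition. Hence (a) and (b) hold for $m=0$, with $V_0=V_*(1+O(\varepsilon))$.

**Flow balance.** Assume (a) and (b) at stage $m$, say for the unprimed half, and write $V=V_m$. Let $T\le14$ be the duration given by Lemma 6 for the state $n(t_m)/V$. Let $t^\dagger$ be the first time after $t_m$ at which $\mathsf R$ empties or some $n_i$ exceeds $C_0V$, or $t_m+TV/\varepsilon$ if that is earlier. On the interval

$$I=[t_m-V/(20\varepsilon),\,t^\dagger],$$

all the errors controlled by $\mathcal E$ are $O(\varepsilon V)$.

Let $D_k$ count type $k$ departures, and let $\Delta$ denote the increment over an interval $[s,t]\subset I$ with $s\ge t_0$. Then

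$$\Delta A=\nu(t-s)+P^{\mathsf T}\Delta D+O(\varepsilon V),\qquad\Delta D=\Delta A-\Delta Q.$$

Solving for $\Delta A$ gives

$$\Delta A_k=\lambda_k^\varepsilon(t-s)-\sum_lL_{lk}\,\Delta Q_l+O(\varepsilon V). \tag{13}$$

For the type $k$ sent from $\mathsf R$ to $\mathsf T$ we have a better estimate. The gate is busy up to time $t^\dagger$, so every ring of its service clock in $I$ is a departure. Thus

$$\Delta A_k=\beta(t-s)+O(\varepsilon V). \tag{14}$$

This does not involve the state of any other station, so the feedback is cut in the stochastic network too. On the part of $I$ before $t_0$, if there is one, every type has $\Delta A_k=\lambda_k(t-s)+O(\varepsilon V)$.

**Composition.** Number the stations $1,\ldots,J$ in the order of the cut circuit. Apart from the type in (14), $L_{lk}>0$ only if the station of $l$ precedes that of $k$.

We claim that station $j$ satisfies the hypotheses of Lemma 4 with $\omega=\omega_j$, once an initial piece of length $O(V/\sqrt\varepsilon)$ is removed from $I$. For the first station, $\mathsf T$, this follows from (14), as its other types arrive from outside. Suppose it holds for all stations before $j$. After removing one more such piece, (5) gives

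$$\Delta Q_l=O\big(\omega_j(V+t-s)\big)$$

for every type at those stations. Then (13) proves the claim for $j$.

For small $\varepsilon$, the removed pieces have total length below $V/(20\varepsilon)$. Consequently

$$Q_l(t)=\theta_ln_j(t)+O(\omega_{J+1}V),\qquad l\in j,\quad t_m\le t\le t^\dagger. \tag{15}$$

**Comparison with the circuit.** The length $n_i$ is the reflection at zero of $X_i=\sum_{k\in i}A_k-S_i$. For $i\ne\mathsf T$, equations (12), (13) and (15) give, on $[t_m,t^\dagger]$,

$$\Delta X_i=-\varepsilon\eta_i(t-s)-\sum_jG_{ij}\,\Delta n_j+O(\omega_{J+1}V).$$

At $\mathsf T$, the rate $\beta$ in (14) exceeds the mean rate $\beta\rho_{\mathsf R}$. Since $\eta_{\mathsf T}=0$, this gives

$$\Delta X_{\mathsf T}=\varepsilon\beta\eta_{\mathsf R}(t-s)+O(\varepsilon V).$$

Thus $t\mapsto n(t_m+tV/\varepsilon)/V$ solves the cut circuit with inputs perturbed by $O(\omega_{J+1})$. By the Lipschitz property it stays within $O(\omega_{J+1})$ of the exact solution, up to and including time $t^\dagger$.

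Choose $\varepsilon$ so that this error is below $\min(\beta^9\delta',\beta)$. This choice does not depend on $m$. By Lemma 6, the gate is then nonempty at $t^\dagger$ and no length exceeds $C_0V$. Hence $t^\dagger=t_m+TV/\varepsilon$, and we call this time $t_{m+1}$.

The state at $t_{m+1}$ is ready in the other half, with size $V_{m+1}\in[3V,8V]$. Since $t_{m+1}\le24V/\varepsilon\le8V_{m+1}/\varepsilon$, property (a) holds. Since $V_{m+1}/20<V/2$, the remaining assertions of Lemma 6 give (b). This completes the induction.

**Proof of Theorem 1.** On $[t_m,t_{m+1}]$ one gate holds at least $\beta V_m$ customers, while $t\le24V_m/\varepsilon$. So on $\mathcal E$,

$$|n(t)|\ge\frac{\beta\varepsilon}{24}\,t\qquad\text{for all }t\ge t_0 .$$

After $t_0$ the process is the network chain started from a random state. Some state therefore gives linear growth with positive probability, and by irreducibility every state does. In particular the chain is transient. Only finitely many states have a given value of $|n|$, so $|n(t)|\to\infty$ almost surely.

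Now keep the network fixed, and change the overtaking rate to a nearby value $\tilde p$. Equations (13) and (14) are unaffected, and the constants of Lemma 4 are locally uniform. The shares $\theta_l$ change by $O(|\tilde p-p|)$, which adds a perturbation of that order to the circuit inputs. So one sufficiently small $\varepsilon$ works for all $\tilde p$ in an open neighbourhood of $p$.

Cover $[p_1,p_2]$ by finitely many such neighbourhoods, and take the disjoint union of the corresponding networks. For each $p\in[p_1,p_2]$, at least one component has the required growth. ∎

## 3 The bounded phase

We now prove Proposition 2. Throughout, all $\rho_i<1$.

### 3.1 First come first served

At $p=0$ the network is a Kelly network [4]. It has the stationary distribution

$$\prod_i\Big[(1-\rho_i)\prod_{x=1}^{n_i}\lambda_{k(i,x)}\Big],$$

where $k(i,x)$ is the type at site $x$ of station $i$. The empty state has positive mass, so it is positive recurrent.

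### 3.2 Strict priority

A *fluid limit* is a locally uniform limit of $(A,D,Q)(Vt)/V$, along initial states with $V\to\infty$ customers. We use two known results.

The first is the fluid criterion [6, 8]. If every fluid limit has $Q=0$ after a fixed time, then the network is bounded.

The second is Bramson's theorem [5]. Let $A$ and $D$ be nondecreasing Lipschitz functions, vanishing at time zero, with

$$A=\nu t+P^{\mathsf T}D,\qquad Q=Q(0)+A-D\ge0.$$

Suppose that the total departure rate from station $i$ is at most $\mu_i$, with equality while $n_i>0$. Suppose also that service is in order of arrival:

$$D_k\big(t+n_i(t)/\mu_i\big)=Q_k(0)+A_k(t),\qquad k\in i. \tag{16}$$

If $\sum_{k\in i}\lambda_k<\mu_i$ for every $i$, then $Q(t)=0$ for $t\ge c|n(0)|$, where $c$ depends only on the rates and routing.

At $p=\infty$ the high customers form a first come first served network of their own. Bramson's theorem with $\mu_i=1$ shows that their fluid vanishes after a fixed time. From then on they leave station $i$ at their nominal rate $\rho_i^{\rm high}$.

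After that time, low fluid leaves station $i$ at rate at most $\mu_i=1-\rho_i^{\rm high}$, with equality while any is present. Low customers leave in order of arrival. So for any $t$ and $t'$, the differences $D_k(t')-Q_k(0)-A_k(t)$, over the low types at $i$, are all nonnegative or all nonpositive. This property passes to the fluid limit. At $t'=t+n_i(t)/\mu_i$ the differences sum to zero, which gives (16).

The low throughput at $i$ is $\rho_i-\rho_i^{\rm high}<\mu_i$. A second application of Bramson's theorem empties the low fluid after a further fixed time, and the fluid criterion completes the proof. ∎

## 4 Conclusion

We have determined the overtaking rates for which the phase boundary of the PEP carries over to networks. With equal exponential service rates and fixed priorities, loads below one guarantee boundedness of every network if and only if $p=0$ or $p=\infty$.

The instability comes from the ratio $r$ in (8). By Little's law, $r$ represents the ratio of high to low priority delay in a long queue. If it were constant, as it is at $p=0$, the integral (9) would vanish on every loop. Under exclusion, high customers obstruct one another, so $r$ depends on their density. The loop integral converts this dependence, however weak, into a gain that can be compounded.

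Our examples need many stations and loads close to one, and we have not optimised either. We do not know whether there are unstable networks of arbitrarily small load at every $0<p<\infty$, or whether one finite network can be unstable for all such $p$ at once.
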